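\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Law}{Law}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpro}[2]{\langle #1,#2\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rmN}{\mathrm{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

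\title{Inexact Proximal Langevin Sampling Without Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin samplers for non-smooth log-concave distributions rely on proximal points, which often can only be approximated. Ehrhardt, Kuger and Sch\"onlieb proved a primal-dual inequality in Wasserstein distance that quantifies the effect of these errors. Their proof imports its estimate for the diffusion step from the theory of gradient flows of probability measures. We give a short, elementary proof of their theorem with the same assumptions and constants. The idea is to split the Gaussian noise into two halves. The first half defines a posterior distribution, and the second half is coupled to this posterior by Talagrand's construction. Bayes' rule then yields the entropy terms. We prove every estimate, including Talagrand's inequality, and recover the convergence bounds for fixed and decaying step sizes.
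\end{abstract}

\textbf{Keywords.} Langevin Sampling, Inexact Proximal Mapping, Talagrand's Inequality, Coupling

\textbf{MSC codes.} 65C05, 65C40, 49Q22, 60E15

\section{Introduction}
Posterior distributions in Bayesian imaging frequently have a density proportional to $\exp(-F-G)$, with a smooth convex data term $F$ and a non-smooth convex regularizer $G$. The proximal gradient Langevin algorithm (PGLA) samples approximately from such a density. Each iteration takes a gradient step in $F$, adds Gaussian noise and applies the proximal mapping of $G$. For regularizers such as total variation, the last operation requires an inner solver and is therefore inexact.

Ehrhardt, Kuger and Sch\"onlieb \cite{EKS} analysed PGLA in the presence of these errors. Their main result \cite[Theorem 3.9]{EKS} is a one-step inequality involving the Wasserstein distance to the target, the corresponding distance for a dual variable, and a duality gap. Its hard part concerns the noise: one must compare the change in Wasserstein distance under Gaussian convolution with a difference of entropies. We show that one explicit coupling does this.

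Section~\ref{sec:setup} fixes the assumptions and the algorithm. Section~\ref{sec:theory} proves the main result, restated as Theorem~\ref{thm:main}, and then derives its consequences for many iterations.

\subsection{Related Work}
The analysis in \cite{EKS} extends that of Salim and Richt\'arik \cite{SR}, who introduced the duality gap, and both build on Durmus, Majewski and Miasojedow \cite{DMM}. A recent study of inexact proximal Langevin sampling \cite{GKMA} concerns a different algorithm, based on Moreau smoothing, and does not treat this inequality.

The estimate for the noise used in \cite{EKS} is \cite[Lemma 5]{DMM}, the integrated evolution variational inequality of the heat flow. It is obtained there from a differential inequality supplied by gradient flow theory \cite{AGS08}, the monotonicity of entropy and a limit at time zero. Other proofs use Eulerian calculus \cite{DS} or semigroup interpolation \cite{AGS15}; see also \cite[Section 6]{BGL}. They apply far beyond Euclidean space, but they too differentiate along a curve of measures and need the regularity to do so.

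The closest precedent we know for our argument is due to Bakry, Gentil and Ledoux. In \cite[Section 5(ii)]{BGL}, they combine the log-Harnack inequality with a dual Talagrand inequality for the heat kernel \cite{BBG} to prove a commutation property that implies Wasserstein contraction. From the log-Harnack inequality alone they derive an entropy bound \cite[(12)]{BGL}, which does not contain the distance after convolution that is needed here. We have not found the half-noise derivation of the full inequality in the literature.

\subsection{Contributions}
We prove the main theorem of \cite{EKS} from three short lemmata. Lemma~\ref{lem:prox} handles the inexact proximal step by evaluating a strongly convex function at one point, without the sum rule for $\epsilon$-subdifferentials. Lemma~\ref{lem:talagrand} is Talagrand's Gaussian inequality \cite{Tal}, which we prove from Fubini's theorem and $\log t\le t-1$. Lemma~\ref{lem:noise}, the main simplification, deduces the estimate for the noise from it by Bayes' rule. The division of an iteration into three steps and the treatment of $F$ follow \cite{DMM,SR,EKS}.

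The proof uses no evolution equation, displacement convexity, Kantorovich duality or approximation argument. From optimal transport it takes only the existence of optimal maps, which is already needed to state the theorem. The bounds for many iterations also require the sign of the duality gap. This is not part of the main theorem, and we prove it separately from McCann's change of variables formula.

\section{Langevin Sampling with Inexact Proximal Points}\label{sec:setup}

\subsection{Problem Formulation}
Let $V=F+G$, and let $\mu^\ast$ be the probability measure on $\bbR^d$ with density proportional to $e^{-V}$. A measure and its Lebesgue density are denoted by the same symbol. We work under the assumptions of \cite{EKS}.

\begin{assumption}\label{as:convex}
$F:\bbR^d\to\bbR$ is $\lambda_F$-strongly convex with an $L$-Lipschitz gradient. $G:\bbR^d\to\bbR\cup\{\infty\}$ is proper, convex and lower semicontinuous, with a $\lambda_{G^\ast}$-strongly convex conjugate $G^\ast$. The constants $\lambda_F,\lambda_{G^\ast}\ge0$ may vanish.
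\end{assumption}

\begin{assumption}\label{as:sobolev}
We have $0<\int e^{-V}\rmd x<\infty$, and $e^{-V}$ lies in the Sobolev space $W^{1,1}_{\mathrm{loc}}(\bbR^d)$.
\end{assumption}

Being log-concave, $\mu^\ast$ belongs to the set $\calP_2$ of probability measures with finite second moment \cite[Lemma 2.2.1]{BGVV}. It is concentrated on the interior $\Omega$ of the domain of $G$, where $G$ is differentiable almost everywhere.

\begin{assumption}\label{as:gradient}
The integral $\int\norm{\nabla G}^2\rmd\mu^\ast$ is finite.
\end{assumption}

\subsection{The Inexact Sampling Scheme}
\begin{definition}[\cite{RC,EKS}]\label{def:prox}
For $\gamma>0$ and $\epsilon\ge0$, we write $\hat x\approx^\epsilon\prox_{\gamma G}(z)$ if $\hat y=(z-\hat x)/\gamma$ is an $\epsilon$-subgradient of $G$ at $\hat x$, that is,
\[
G(v)\ge G(\hat x)+\inpro{\hat y}{v-\hat x}-\epsilon\qquad\text{for all }v\in\bbR^d.
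\]
\end{definition}

Fix step sizes $\gamma_k>0$, errors $\epsilon_k\ge0$ and measurable maps $S_k$ with $S_k(z)\approx^{\epsilon_k}\prox_{\gamma_kG}(z)$. Inexact PGLA is the iteration
\[
X^{k+1/3}=X^k-\gamma_k\nabla F(X^k),\qquad
X^{k+2/3}=X^{k+1/3}+\sqrt{2\gamma_k}\,\xi^k,\qquad
X^{k+1}=S_k(X^{k+2/3}),
\]
where $X^0$ and the variables $\xi^k\sim\rmN(0,I_d)$ are independent. We set $\mu^j=\Law(X^j)$ and take $\mu^0\in\calP_2$.

\section{Convergence Theory}\label{sec:theory}
We first define the duality gap and prove a pointwise bound for the proximal step. We then state and prove the main theorem. Assumptions \ref{as:convex}--\ref{as:gradient} are in force throughout.

\subsection{The Duality Gap in the Wasserstein Space}\label{sec:gap}
The squared Wasserstein distance $\calW_2^2(\mu,\nu)$ is the infimum of $\bbE\norm{X-X'}^2$ over all couplings of $X\sim\mu$ and $X'\sim\nu$. By Brenier's theorem \cite[Theorem 2.12]{Vil}, for each $\mu\in\calP_2$ the optimal coupling of $\mu^\ast$ and $\mu$ is unique and has the form $(X,T_\mu(X))$, where $T_\mu$ is the gradient of a convex function.

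Let $\calH(\mu)=\int\log\mu(x)\rmd\mu(x)$ be the negative entropy. For a vector field $\psi\in L^2(\mu^\ast)$, the Lagrangian and the duality gap of \cite{SR,EKS} are
\[
\calL(\mu,\psi)=\calH(\mu)+\int F\rmd\mu+\int\bigl(\inpro{T_\mu}{\psi}-G^\ast(\psi)\bigr)\rmd\mu^\ast,
\qquad
\calD(\mu,\psi)=\calL(\mu,\psi^\ast)-\calL(\mu^\ast,\psi),
\]
where $\psi^\ast=\nabla G$. The dual iterates are $\psi^{k+1}=\gamma_k^{-1}(I-S_k)\circ T_{\mu^{k+2/3}}$. We write $\nu^{k+1}$ and $\nu^\ast$ for the images of $\mu^\ast$ under $\psi^{k+1}$ and $\psi^\ast$.

All entropies that occur below are finite. Indeed, let $\rho\in\calP_2$ be a density whose logarithm is bounded above by an affine function. For any Gaussian density $p$ we have $-\log\rho\le p/\rho-\log p$, so $\log\rho\in L^1(\rho)$. This applies to $\mu^\ast$ and to Gaussian convolutions of measures in $\calP_2$. Since $F$ grows at most quadratically, it follows that $G(x)$ and $G^\ast(\nabla G(x))=\inpro{x}{\nabla G(x)}-G(x)$ are $\mu^\ast$-integrable.

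\subsection{An Auxiliary Result on Inexact Proximal Points}
The following lemma is a rearrangement of the pointwise estimate behind \cite[Lemma 3.10]{EKS}. Its proof is the usual argument for quadratic growth at a minimizer, applied to an approximate minimizer.

\begin{lemma}\label{lem:prox}
Let $\hat x\approx^\epsilon\prox_{\gamma G}(z)$, $\hat y=(z-\hat x)/\gamma$ and $y\in\partial G(x)$. Then $b:=G^\ast(\hat y)-G^\ast(y)-\inpro{x}{\hat y-y}$ is nonnegative, and for all $\theta\in[0,1)$,
\[
\norm{\hat x-x}^2+\gamma(\theta\lambda_{G^\ast}+\gamma)\norm{\hat y-y}^2+2\gamma b
\le\norm{z-x-\gamma y}^2+\frac{2\gamma\epsilon}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Since $G^\ast(y)=\inpro{x}{y}-G(x)$, the claim $b\ge0$ is the Fenchel--Young inequality. Put $h=G^\ast-\inpro{\hat x}{\cdot}$. Definition~\ref{def:prox}, Fenchel--Young and strong convexity give, in this order,
\[
h(\hat y)-\epsilon\le-G(\hat x)\le h\bigl(\theta\hat y+(1-\theta)y\bigr)
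\le\theta h(\hat y)+(1-\theta)h(y)-\frac{\lambda_{G^\ast}}2\theta(1-\theta)\norm{\hat y-y}^2 .
\]
As $h(\hat y)-h(y)=b-\inpro{\hat x-x}{\hat y-y}$, this implies
\[
b+\frac{\theta\lambda_{G^\ast}}2\norm{\hat y-y}^2\le\inpro{\hat x-x}{\hat y-y}+\frac{\epsilon}{1-\theta}.
\]
Multiply by $2\gamma$, add $\norm{\hat x-x}^2+\gamma^2\norm{\hat y-y}^2$ and use $(\hat x-x)+\gamma(\hat y-y)=z-x-\gamma y$.
\end{proof}

\subsection{Nonasymptotic Convergence}
The step size is subject to the descent condition of \cite{EKS},
\begin{equation}\label{eq:descent}
\bbE_{U\sim\mu^k}\Bigl[F(U-\gamma_k\nabla F(U))-F(U)+\frac{\gamma_k}2\norm{\nabla F(U)}^2\Bigr]\le0 .
\end{equation}
It holds whenever $\gamma_kL\le1$.

\begin{theorem}[{\cite[Theorem 3.9]{EKS}}]\label{thm:main}
Put $\tilde C=2Ld+\int\norm{\nabla G}^2\rmd\mu^\ast$. For every $k$ at which \eqref{eq:descent} holds and every $\theta\in[0,1)$,
\begin{align*}
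\calW_2^2(\mu^{k+1},\mu^\ast)\le{}&(1-\lambda_F\gamma_k)\calW_2^2(\mu^k,\mu^\ast)
-\gamma_k(\theta\lambda_{G^\ast}+\gamma_k)\calW_2^2(\nu^{k+1},\nu^\ast)\\
&-2\gamma_k\bigl(\calL(\mu^{k+2/3},\psi^\ast)-\calL(\mu^\ast,\psi^{k+1})\bigr)
+\gamma_k^2\tilde C+\frac{2\gamma_k\epsilon_k}{1-\theta}.
\end{align*}
\end{theorem}

Two lemmata deal with the noise. In both, $p$ is the density of $\rmN(0,\gamma I_d)$, which has half the variance added by one step of size $\gamma$. The first is Talagrand's inequality \cite{Tal} in conditional form. As in his proof, we match quantiles one coordinate at a time (the Knothe--Rosenblatt coupling). A covariance identity of Hoeffding type takes the place of integration by parts, so no regularity is needed.

\begin{lemma}\label{lem:talagrand}
Let $R,M$ be random vectors in $\bbR^d$ with a joint density, and let $r(\cdot\mid M)$ be the conditional density of $R$. Suppose that $\norm{R}^2$ and $\log r(R\mid M)$ are integrable. Then there is $\zeta\sim\rmN(0,\gamma I_d)$, independent of $M$, such that
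\[
\bbE\norm{R-\zeta}^2\le2\gamma\,\bbE\log\frac{r(R\mid M)}{p(R)} .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the density and distribution function of $\rmN(0,\gamma)$, with $\varphi(\pm\infty)=0$. First consider a real square-integrable $R$ with density $r$ and distribution function $Q$. Set $\tau=\Phi^{-1}\circ Q$, so that $\zeta=\tau(R)\sim\rmN(0,\gamma)$. The event $\{\zeta>\tau(t)\}$ is contained in $\{R>t\}$, and both have probability $1-Q(t)$. Hence
\[
\bbE[\zeta\mathbf 1_{R>t}]=\int_{\tau(t)}^\infty s\varphi(s)\rmd s=\gamma\varphi(\tau(t)).
\]
Since $\bbE\zeta=0$ and $\bbE|\zeta R|<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:oned}
\gamma\,\bbE\frac{\varphi(\zeta)}{r(R)}\le\int_\bbR\gamma\varphi(\tau(t))\rmd t
=\int_\bbR\bbE\bigl[\zeta(\mathbf 1_{R>t}-\mathbf 1_{0>t})\bigr]\rmd t=\bbE[\zeta R].
\end{equation}

In the general case, define $\zeta_i$ in this way from the conditional law of $R_i$ given $(M,R_1,\dots,R_{i-1})$, and let $r_i$ be the density of that law evaluated at $R_i$. Under this conditioning, $\zeta_i$ has law $\rmN(0,\gamma)$, while $M,\zeta_1,\dots,\zeta_{i-1}$ are fixed. Thus $M,\zeta_1,\dots,\zeta_d$ are independent. From $r(R\mid M)=\prod_ir_i$, the bound $\log t\le t-1$ and \eqref{eq:oned}, we get
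\[
\gamma\,\bbE\log\frac{p(\zeta)}{r(R\mid M)}
\le\gamma\sum_{i=1}^d\bbE\Bigl[\frac{\varphi(\zeta_i)}{r_i}-1\Bigr]
\le\bbE\inpro{\zeta}{R}-\gamma d=\bbE\inpro{\zeta}{R-\zeta}.
\]
Insert this into the expectation of the identity
$\norm{R-\zeta}^2=2\gamma\log\frac{p(\zeta)}{p(R)}-2\inpro{\zeta}{R-\zeta}$.
\end{proof}

The second lemma replaces the appeal to gradient flow theory.

\begin{lemma}\label{lem:noise}
Let $X\sim\mu^\ast$, let $A$ be a square-integrable $\bbR^d$-valued function of $X$, and let $\sigma=\Law(A)*\rmN(0,2\gamma I_d)$. Then
\[
\calW_2^2(\sigma,\mu^\ast)+2\gamma\bigl(\calH(\sigma)-\calH(\mu^\ast)\bigr)\le\bbE\norm{A-X}^2 .
\]
\end{lemma}

\begin{proof}
Add half of the noise: let $M=A+\zeta'$ with $\zeta'\sim\rmN(0,\gamma I_d)$ independent of $X$, and let $\eta>0$ be the density of $M$. By Bayes' rule, the conditional density of $R=X-M$ given $M$ satisfies
\[
r(R\mid M)=\frac{\mu^\ast(X)\,p(\zeta')}{\eta(M)} .
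\]
Its logarithm is integrable by Section~\ref{sec:gap}. For the other half of the noise, take the vector $\zeta$ from Lemma~\ref{lem:talagrand}. It is independent of $M$, so $M+\zeta\sim\sigma$ and
\begin{align*}
\calW_2^2(\sigma,\mu^\ast)\le\bbE\norm{X-M-\zeta}^2
&\le2\gamma\,\bbE\log\frac{\mu^\ast(X)\,p(\zeta')}{\eta(M)\,p(X-M)}\\
&=2\gamma\bigl(\calH(\mu^\ast)-\calH(\eta)\bigr)+\bbE\bigl[\norm{X-A-\zeta'}^2-\norm{\zeta'}^2\bigr]\\
&=2\gamma\bigl(\calH(\mu^\ast)-\calH(\eta)\bigr)+\bbE\norm{A-X}^2 .
\end{align*}
Finally, $\log t\le t-1$ gives
\[
\calH(\sigma)-\calH(\eta)=\bbE\log\frac{\sigma(M+\zeta)}{\eta(M)}
\le\iint\sigma(m+z)\,p(z)\rmd m\rmd z-1=0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\gamma=\gamma_k$ and $\sigma=\mu^{k+2/3}$. Suppose for the moment that $\mu^k\in\calP_2$, so that $\sigma\in\calP_2$ as well. Take $X\sim\mu^\ast$ and set
\[
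Y=\nabla G(X),\quad Z=T_\sigma(X),\quad \hat Y=\psi^{k+1}(X),\quad
B=G^\ast(\hat Y)-G^\ast(Y)-\inpro{X}{\hat Y-Y}.
\]
Apply Lemma~\ref{lem:prox} with $(x,y,z,\hat x)=(X,Y,Z,S_k(Z))$. Its right side is integrable, hence so are the three nonnegative terms on its left. In particular $\mu^{k+1}\in\calP_2$, which justifies our supposition by induction. Since $(X,Z)$ is an optimal coupling, taking expectations yields
\begin{equation}\label{eq:backward}
\begin{split}
\calW_2^2(\mu^{k+1},\mu^\ast)&+\gamma(\theta\lambda_{G^\ast}+\gamma)\calW_2^2(\nu^{k+1},\nu^\ast)
+2\gamma\,\bbE\bigl[\inpro{Y}{Z-X}+B\bigr]\\
&\le\calW_2^2(\sigma,\mu^\ast)+\gamma^2\,\bbE\norm{Y}^2+\frac{2\gamma\epsilon_k}{1-\theta}.
\end{split}
\end{equation}

Next let $U=T_{\mu^k}(X)$ and $A=U-\gamma\nabla F(U)$, so that $\sigma=\Law(A)*\rmN(0,2\gamma I_d)$. Expanding the square and using the strong convexity of $F$, we find
\[
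\norm{A-X}^2\le(1-\lambda_F\gamma)\norm{U-X}^2+2\gamma\Bigl(F(X)-F(U)+\frac\gamma2\norm{\nabla F(U)}^2\Bigr).
\]
Averaging $F(A+v)\le F(A)+\inpro{\nabla F(A)}{v}+\frac L2\norm{v}^2$ over $v\sim\rmN(0,2\gamma I_d)$ and then using \eqref{eq:descent} gives
\[
\bbE F(Z)-Ld\gamma\le\bbE F(A)\le\bbE\Bigl[F(U)-\frac\gamma2\norm{\nabla F(U)}^2\Bigr].
\]
With these two bounds, Lemma~\ref{lem:noise} implies
\begin{equation}\label{eq:forward}
\calW_2^2(\sigma,\mu^\ast)+2\gamma\bigl(\calH(\sigma)-\calH(\mu^\ast)+\bbE[F(Z)-F(X)]\bigr)
\le(1-\lambda_F\gamma)\calW_2^2(\mu^k,\mu^\ast)+2Ld\gamma^2 .
\end{equation}
By the definition of $\calL$,
\begin{equation}\label{eq:gap}
\calL(\sigma,\psi^\ast)-\calL(\mu^\ast,\psi^{k+1})
=\calH(\sigma)-\calH(\mu^\ast)+\bbE\bigl[F(Z)-F(X)+\inpro{Y}{Z-X}+B\bigr].
\end{equation}
Adding \eqref{eq:backward} and \eqref{eq:forward} therefore proves the theorem.
\end{proof}

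\begin{remark}
The proof of Lemma~\ref{lem:noise} gives slightly more than was claimed. The theorem remains true if the term $\calH(\mu^{k+2/3})$ in the Lagrangian is replaced by the larger quantity $\calH(\mu^{k+1/3}*\rmN(0,\gamma_kI_d))$. Note also that the Sobolev condition in Assumption~\ref{as:sobolev} has not been used so far.
\end{remark}

\subsection{Asymptotic Convergence}
To iterate Theorem~\ref{thm:main}, one needs the duality gap to be nonnegative. This fact is due to \cite{SR} and is quoted in \cite{EKS}. For completeness we include a direct proof, following the transport argument of \cite{CE} and the integration along lines of \cite{CEK}.

We use McCann's change of variables formula \cite[Theorem 4.4]{McC}, see also \cite[Theorem 4.8]{Vil}. If $u$ is convex and $\nabla u$ maps a probability density $\rho_0$ to a probability density $\rho_1$, then $\rho_0=(\rho_1\circ\nabla u)\det\nabla^2u$ holds $\rho_0$-almost everywhere, where $\nabla^2u$ is the Hessian in the sense of Alexandrov.

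\begin{lemma}\label{lem:positive}
For every $k\ge0$ we have $\calD(\mu^{k+2/3},\psi^{k+1})\ge0$.
\end{lemma}

\begin{proof}
Keep the notation of the last proof, and write $T_\sigma=\nabla u$ with $u$ convex and finite on $\Omega$. By \eqref{eq:gap}, $B\ge0$ and the convexity of $F$, it suffices to show that $\calH(\mu^\ast)-\calH(\sigma)\le\bbE\inpro{\nabla V(X)}{Z-X}$. McCann's formula and $\log t\le t-1$, applied to the eigenvalues of $\nabla^2u$, give
\[
\calH(\mu^\ast)-\calH(\sigma)=\bbE\log\det\nabla^2u(X)\le\sum_{i=1}^d\bbE[\partial_{ii}u(X)-1].
\]
It remains to prove that, for each $i$,
\begin{equation}\label{eq:parts}
\bbE[\partial_{ii}u(X)-1]\le\bbE\bigl[\partial_iV(X)\,(\partial_iu(X)-X_i)\bigr].
\end{equation}

Consider a line in the $i$-th coordinate direction that meets $\Omega$ in a nonempty interval $J$, parametrized by $t=x_i$. On $J$, let $w$ be the restriction of $\mu^\ast$ and $g$ the right derivative of $u$, which is nondecreasing. For almost every such line, we have $w'=-w\,\partial_iV$, $g=\partial_iu$ and $g'=\partial_{ii}u$ almost everywhere. Since $\nabla V(X)$, $X$ and $Z$ are square-integrable, we may also assume that $w$ and $|w'|(1+|t|+|g|)$ are integrable.

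By the Sobolev condition, on almost every line the extension of $w$ by zero is locally absolutely continuous. Being log-concave and integrable, $w$ thus increases from $0$ to a maximum at some $m\in J$ and then decreases to $0$. Tonelli's theorem and the monotonicity of $g$, applied on each side of $m$, give
\[
\int_Jwg'\rmd t=-\int_Jw'(s)\int_m^sg'(t)\rmd t\rmd s
\le-\int_Jw'(s)\bigl(g(s)-g(m)\bigr)\rmd s=-\int_Jw'g\rmd s .
\]
With $t$ in place of $g(t)$, equality holds. Subtracting this equality and integrating over the lines proves \eqref{eq:parts}.
\end{proof}

The next statement contains Theorems 3.14 and 3.17 of \cite{EKS}.

\begin{corollary}\label{cor:rates}
Suppose that $\gamma_kL\le1$ for all $k$. Put $\delta_k=\calW_2^2(\mu^k,\mu^\ast)$, and let $\theta\in[0,1)$ and $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_k=\gamma$ and $\epsilon_k\le\epsilon$ for all $k$, then
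\begin{align*}
\min_{1\le k\le K}\calW_2^2(\nu^k,\nu^\ast)
&\le\frac1{\theta\lambda_{G^\ast}+\gamma}\Bigl(\frac{\delta_0}{\gamma K}+\gamma\tilde C+\frac{2\epsilon}{1-\theta}\Bigr),\\
\min_{1\le k\le K}\calD(\mu^{k-1/3},\psi^k)
&\le\frac{\delta_0}{2\gamma K}+\frac{\gamma\tilde C}2+\epsilon .
\end{align*}
\item If in addition $\lambda_F>0$, then
\[
\delta_K\le(1-\lambda_F\gamma)^K\delta_0+\frac{\gamma\tilde C+2\epsilon}{\lambda_F}.
\]
For nonincreasing errors, $\epsilon$ may be replaced here by $\frac1K\sum_{k=0}^{K-1}\epsilon_k$.
\item If $\lambda_F>0$, $\gamma_k\to0$, $\epsilon_k\to0$ and $\sum_k\gamma_k=\infty$, then $\delta_k\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), sum Theorem~\ref{thm:main} over $0\le k<K$ and use Lemma~\ref{lem:positive}, taking $\theta=0$ for the second bound. The same two results give
\begin{equation}\label{eq:recursion}
\delta_{k+1}\le(1-\lambda_F\gamma_k)\delta_k+\gamma_k(\gamma_k\tilde C+2\epsilon_k),
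\end{equation}
where $0\le\lambda_F\gamma_k\le1$ because $\lambda_F\le L$. For a fixed step size, iterating \eqref{eq:recursion} attaches the weight $\gamma(1-\lambda_F\gamma)^{K-1-k}$ to the term $\gamma\tilde C+2\epsilon_k$. These weights are nondecreasing in $k$ and sum to at most $1/\lambda_F$. This proves (ii), with Chebyshev's sum inequality for the last claim, as in \cite{EKS}.

For (iii), fix $c>0$. For large $k$ we have $\gamma_k\tilde C+2\epsilon_k\le\lambda_Fc$, so \eqref{eq:recursion} implies $(\delta_{k+1}-c)_+\le e^{-\lambda_F\gamma_k}(\delta_k-c)_+$. Hence $\limsup_k\delta_k\le c$.
\end{proof}

\section{Conclusion}
We have proved the one-step inequality of \cite{EKS} for inexact PGLA from pointwise convexity estimates and one explicit coupling. The entropy terms, previously obtained from the gradient flow structure of the heat equation, appear as the logarithm of Bayes' formula after half of the noise has been added. Lemma~\ref{lem:noise} uses only that $\mu^\ast$ has finite entropy and second moment, so it can also replace \cite[Lemma 5]{DMM} in other analyses of Langevin algorithms.

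\end{document}
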